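# How Much Concept Drift Can a Wide Soft Committee Machine Follow?

Claude

*Autonomous unpublished manuscript*

### Width laws for the order parameter dynamics

**Abstract.** A soft committee machine trained on a randomly drifting teacher loses the specialization of its hidden units when the drift is too strong. We ask whether more hidden units raise this threshold. The setting is the order parameter dynamics of on-line gradient descent with weight decay, for Gaussian inputs, unit output weights, $K$ student units and $M\ge2$ orthonormal teacher units.

For a broad class of analytic activation functions, every specialized stationary state has drift strength $\delta<\ell\eta$. Here $\eta$ is the learning rate and $\ell$ depends on the activation only. For the error function, $\ell=2/(9\pi)$, and two hidden units already come within 14% of this bound.

For GELU and the centred softplus, width is harmful. We optimize over learning rate and weight decay and admit all states with generalization error at most $K$. The largest drift with a specialized stationary state is then $(8\ell+o(1))/K$ as $K\to\infty$ through multiples of $M$. For GELU, $8\ell=6\sqrt2/\pi$. A threshold of order $1/K$ also applies to non-stationary solutions with bounded error and bounded learning rate schedules. For ReLU units, specialized stationary states exist up to a drift strength that does not decrease with the width.

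**Keywords:** concept drift · soft committee machine · over-parameterization · specialization · weight decay

## 1 Introduction

A learning system whose target keeps changing must continually renew what it has learned. Student-teacher models make this competition between learning and drift accessible to exact analysis, as has long been known for the perceptron [3]. In a layered network, the hidden units must also remain *specialized*: they must distinguish the individual teacher units from one another.

Straat et al. [1, 2] studied this problem for the soft committee machine (SCM) with $K=2$ student units and $M=2$ teacher units. They found numerically that specialization fails above a critical ratio of drift strength $\delta$ to learning rate $\eta$. For sigmoidal units this ratio is about $0.0615$. They suggested that drift might worsen over-fitting for $K>M$, and that their findings for rectified linear units (ReLU) should extend to activations of similar shape.

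We ask how the critical drift itself depends on the student: **can a wider network follow a faster drift, if learning rate and weight decay are tuned?** For a linear student, $K$ units multiply the effective learning rate by $K$. One might therefore expect width to help at fixed $\eta$, and to be harmless once $\eta$ is adjusted. For smooth activations, both expectations can fail. All results below concern the order parameter equations of [1], with Gaussian inputs, unit output weights and $M\ge2$ orthonormal teacher vectors.

- For the analytic activations defined in Sec. 2.2, every specialized stationary state has $\delta/\eta<\ell$. The constant $\ell$ does not depend on $K$, $M$ or the weight decay (Theorem 1).
- For GELU and the centred softplus, the critical drift after tuning is asymptotically $8\ell/K$ along multiples of $M$. For GELU we exclude states with generalization error above $K$ (Theorem 2).
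- For these two activations and any fixed $\delta>0$, a sufficiently wide student loses its specialization along every solution with bounded error and bounded learning rate (Theorem 3).
- For ReLU units, the critical drift stays bounded away from zero along multiples of $M$ (Theorem 4).

The closest earlier results on width concern fixed teachers. Saad and Solla [5] found a maximal learning rate of order $1/K$ near the perfect solution for $K=M$. The underlying mechanism, a large eigenvalue caused by a non-zero mean, goes back to [11]. Goldt et al. [6] showed that surplus units increase the error caused by label noise. Over-parameterization gives little gain in leaving the initial plateau, both for sigmoidal [7] and for quadratic networks [8, 9]. Specialization times at extensive width are studied in [10].

These conclusions are drawn from particular regimes, such as a plateau or the neighbourhood of a solution. Our upper bounds need no ansatz and no linearization. To our knowledge, the dependence of the critical drift on the student's width has not been determined before.

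Section 2 introduces the model and the tools. Section 3 states, proves and discusses the results, and Section 4 gives a summary and an outlook.

## 2 Model and Methods

We first recall the dynamics of [1] for general $K$ and $M$. We then define the activation functions and the critical drift, and prepare the mathematical analysis in Sec. 2.3.

### 2.1 Soft committee machines under real drift

For a standard Gaussian input $\xi$, let $h_i=w_i\cdot\xi$ and $b_m=B_m\cdot\xi$, where $B_1,\dots,B_M$ are orthonormal. Student output, teacher output and residual are

$$y=\sum_{i=1}^K g(h_i),\qquad \tau=\sum_{m=1}^M g(b_m),\qquad e=\tau-y .$$

Averages over $\xi$ are written $\langle\cdot\rangle$, and $\|\cdot\|$ and $\|\cdot\|_4$ are the corresponding $L^2$ and $L^4$ norms. The generalization error is $\epsilon_g=\frac12\|e\|^2$.

The order parameters are $R_{im}=w_i\cdot B_m$ and $Q_{ik}=w_i\cdot w_k$. Let $\delta>0$ be the drift strength and $\gamma\ge0$ the weight decay. The equations of [1], which extend those of [4, 5], are

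$$\begin{aligned}
\frac{dR_{im}}{d\alpha}&=\eta\langle e\,g'(h_i)b_m\rangle-(\delta+\gamma)R_{im},\\
\frac{dQ_{ik}}{d\alpha}&=\eta\langle e\,g'(h_i)h_k+e\,g'(h_k)h_i\rangle+\eta^2\Gamma_{ik}-2\gamma Q_{ik},
\end{aligned}\tag{1}$$

where $\Gamma_{ik}=\langle e^2g'(h_i)g'(h_k)\rangle$. We take (1) as the definition of the model.

The vector $u=h-Rb$ is independent of $b$ and has covariance $C=Q-RR^\top$. A *state* is any pair $(R,C)$ with $C\succeq0$. By (1),

$$\frac{dC_{ik}}{d\alpha}=\eta\langle e\,g'(h_i)u_k+e\,g'(h_k)u_i\rangle+\eta^2\Gamma_{ik}+2\delta(RR^\top)_{ik}-2\gamma C_{ik}.\tag{2}$$

We write $\tilde\delta=\delta/\eta$ and $\tilde\gamma=\gamma/\eta$. The *limit of small learning rates* used in [1] keeps these ratios fixed, uses the time $\tilde\alpha=\eta\alpha$, and drops the term containing $\Gamma$. We refer to it as the case $\eta=0$.

### 2.2 Activation functions and critical drift

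We call $g$ *smooth* if it is real analytic and not affine, $g'(0)\neq0$, and $g'$ and $g''$ are bounded. With $\Phi$ the standard normal distribution function, our examples are

$$\text{Erf: } \operatorname{erf}(x/\sqrt2),\qquad \text{softplus: } \log\frac{1+\exp x}{2},\qquad \text{GELU [12]: } x\,\Phi(x).$$

The softplus is centred so that $g(0)=0$. Softplus and GELU both have the form

$$g(x)=x/2+\phi(x),\qquad \phi\text{ even},\qquad \phi(x)\asymp\min(x^2,|x|),\tag{3}$$

where $\asymp$ means that the ratio lies between two positive constants. ReLU is $g(x)=\max(x,0)$.

A state is *specialized* if $R_{im}\ne R_{im'}$ for some $i,m,m'$. For $M=2$, this says that one of the quantities $S_i$ of [1] is non-zero. For a pair $m\ne m'$ we put

$$d_i=(R_{im}-R_{im'})/\sqrt2,\qquad S=|d|^2 .$$

For given $g$ and $M$, the **critical drift** $\delta_K$ is the supremum of all $\delta$ for which some $\eta>0$ and $\gamma\ge0$ admit a specialized stationary state of (1) with $\epsilon_g\le K$. For large $K$, the last condition discards only states far worse than the zero network. Stability is not required, so upper bounds on $\delta_K$ apply to stable and unstable states alike.

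### 2.3 Mathematical analysis of the training dynamics

Throughout this subsection, $g$ is smooth.

**(a) Matrix form.** Define

$$P_{im}=\langle g'(h_i)g'(b_m)\rangle,\qquad G_{ik}=\langle g'(h_i)g'(h_k)\rangle,$$

$$H=G-\operatorname{diag}\big(\langle e\,g''(h_i)\rangle\big),\qquad A=H+\tilde\gamma I .$$

The matrices $H$ and $A$ are symmetric. Gaussian integration by parts gives

$$\langle e\,g'(h_i)b_m\rangle=(P-HR)_{im},\qquad \langle e\,g'(h_i)u_k\rangle=-(HC)_{ik}.\tag{4}$$

Hence, for $\eta\ge0$, a state is stationary if and only if

$$(A+\tilde\delta I)R=P,\qquad AC+CA=2\tilde\delta RR^\top+\eta\Gamma.\tag{5}$$

We also use the two numbers

$$\lambda=\sum_i\langle g'(h_i)\rangle^2,\qquad \beta=\max_i\langle e\,g''(h_i)\rangle\le\|g''\|_\infty\|e\|.$$

Let $\mu_i=\langle g'(h_i)\rangle$. Since $G\succeq\mu\mu^\top$, we have $H\succeq-\beta I$, and the largest eigenvalue of $H$ is at least $\lambda-\beta$.

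**(b) The constant $\ell$.** Let $(h,b)$ be a centred Gaussian pair with variances $q$ and $1$ and covariance $x$. Put

$$p(q,x)=\langle g'(h)g'(b)\rangle,\qquad \kappa(q,x)=\langle g''(h)g''(b)\rangle .$$

Both functions are continuous on $x^2\le q$. Price's theorem [13] states that $\partial p/\partial x=\kappa$ in the interior. Define

$$D(q,x,x')=\int_0^1\kappa\big(q,sx+(1-s)x'\big)\,ds,\qquad \ell=\sup_{x^2+x'^2\le q}D(q,x,x').$$

Then $\ell\le\|g''\|_\infty^2$, and $\ell\ge D(1,1,0)=\operatorname{Var}g'(b)>0$. In every state, $D_i=D(Q_{ii},R_{im},R_{im'})$ satisfies

$$(P_{im}-P_{im'})/\sqrt2=D_id_i,\qquad D_i\le\ell.\tag{6}$$

**Lemma 1.** *For Erf, $\ell=2/(9\pi)$. For softplus and GELU, $\ell=\kappa(0,0)=g''(0)\langle g''(b)\rangle$. For GELU this equals $3/(2\sqrt2\,\pi)$.*

*Proof.* Let $\Delta=2+2q-x^2$ and $\Delta'=2+2q-x'^2$.

*Erf.* Here $p=\frac2\pi\Delta^{-1/2}$, so

$$D=\frac2\pi\,\frac{x+x'}{\sqrt{\Delta\Delta'}\,(\sqrt\Delta+\sqrt{\Delta'})}.$$

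The constraint on $q$ gives $\Delta\ge2+x^2+2x'^2$ and $\Delta'\ge2+2x^2+x'^2$. Put $s=|x+x'|/2$. By Cauchy–Schwarz,

$$\sqrt{\Delta\Delta'}\ge2+x^2+x'^2+|xx'|\ge2+3s^2 .$$

Using $\sqrt\Delta+\sqrt{\Delta'}\ge2(\Delta\Delta')^{1/4}$, we get $D\le\frac2\pi s(2+3s^2)^{-3/2}\le\frac2{9\pi}$. Equality holds at $x=x'=1/\sqrt3$ and $q=2/3$.

*Softplus.* The inequality $0\le g''\le g''(0)$ gives $\kappa\le\kappa(0,0)$.

*GELU.* Here $g''(x)=(2-x^2)\Phi'(x)$, and a Gaussian integral gives

$$2\pi\sqrt\Delta\;\kappa=\Big(1+\frac2\Delta\Big)\Big(1+\frac{1+q}\Delta\Big)+\frac{2x^2}{\Delta^2}.$$

Since $x^2\le q\le\Delta-2$, it follows that

$$2\pi\kappa\le2\Delta^{-1/2}+5\Delta^{-3/2}-6\Delta^{-5/2}.$$

The right-hand side has derivative $-\Delta^{-7/2}(\Delta^2+\frac{15}2\Delta-15)$, which is negative for $\Delta\ge2$. Its value at $\Delta=2$ is $3/\sqrt2=2\pi\kappa(0,0)$. ∎

**(c) Specialization and generalization error.** Let $z=(b_m-b_{m'})/\sqrt2$. Let $\partial$ be the derivative with respect to $z$, with $u$ and the orthogonal components of $b$ held fixed. Then

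$$\partial y=\sum_id_i\,g'(h_i),\qquad \partial\tau=\frac{g'(b_m)-g'(b_{m'})}{\sqrt2}.$$

Put $T=\|\partial\tau\|^2>0$ and $\psi=z\,\partial\tau-\partial^2\tau$. Both $T$ and $\|\psi\|$ depend on $g$ only. Integration by parts and (6) give

$$X:=\langle\partial e\,\partial\tau\rangle=\langle e\,\psi\rangle,\qquad T-X=\sum_iD_id_i^2\le\ell S.\tag{7}$$

Thus $\|e\|\,\|\psi\|\ge T-\ell S$, and

$$S\to0\quad\Longrightarrow\quad\liminf\epsilon_g\ge\epsilon_0:=\frac{T^2}{2\|\psi\|^2}>0.\tag{8}$$

No width can compensate for a loss of specialization.

**(d) Symmetric stationary states.** For the lower bounds, let $K=nM$ and split the student into $M$ groups of $n$ identical units. In this paragraph, indices and matrices refer to groups. Let $J$ be the $M\times M$ matrix of ones and $\Pi=I-J/M$. We use the site-symmetric form familiar from [5],

$$R=\rho J+r\Pi,\qquad C=c_0J+c\,\Pi,\qquad c_0,c\ge0 .$$

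By symmetry and (6),

$$P=P_0J+rD\,\Pi,\qquad G=G_0J+G_1I,\qquad \Gamma=\Gamma_0J+\Gamma_1\Pi .$$

Here $P_0$ is the mean of a row of $P$, $D=D(Q_{11},R_{11},R_{12})$ and $G_0=G_{12}$. Writing $\bar g'$ for the mean of $g'(h_i)$ over all units, we have

$$G_1=\tfrac12\|g'(h_1)-g'(h_2)\|^2,\qquad \Gamma_0=\|e\,\bar g'\|^2,\qquad \Gamma_1=\tfrac12\|e\,(g'(h_1)-g'(h_2))\|^2 .$$

All these coefficients are continuous in $(\rho,r,c_0,c)$ and do not involve $\tilde\gamma$.

**Lemma 2.** *Fix $r\ne0$, $\tilde\delta>0$ and $\eta\ge0$. Suppose that $(\rho,c_0,c)$ is a fixed point, with positive denominators, of*

$$\mathcal F=\left(\frac{P_0}{KG_0+D},\ \ \frac{\tilde\delta M\rho^2+\eta\Gamma_0/2}{KG_0+D-\tilde\delta},\ \ \frac{\tilde\delta r^2+\eta\Gamma_1/2}{D-\tilde\delta}\right).$$

*Then the state is specialized, and it solves (5) for the real number*

$$\tilde\gamma=D-\tilde\delta-nG_1+\langle e\,g''(h_1)\rangle.\tag{9}$$

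*Proof.* On vectors that are constant within groups, $A$ acts as $nG_0J+aI$, where

$$a=nG_1+\tilde\gamma-\langle e\,g''(h_1)\rangle=D-\tilde\delta .$$

Also $RR^\top=M\rho^2J+r^2\Pi$. The coefficients of $J$ and $\Pi$ in (5) give

$$(KG_0+a+\tilde\delta)\rho=P_0,\qquad (a+\tilde\delta)r=Dr,$$

$$2(KG_0+a)c_0=2\tilde\delta M\rho^2+\eta\Gamma_0,\qquad 2ac=2\tilde\delta r^2+\eta\Gamma_1 .$$

The second equation holds by the value of $a$. The other three are the fixed point equations. ∎

Each application of Lemma 2 must also verify that $\tilde\gamma\ge0$.

## 3 Results and Discussion

We begin with two constraints on arbitrary stationary states and then show that their combination is asymptotically sharp. Non-stationary solutions and ReLU units follow.

### 3.1 Stationary states of smooth networks

**Theorem 1.** *Let $g$ be smooth, and let $K\ge1$, $M\ge2$, $\tilde\delta>0$, $\tilde\gamma\ge0$ and $\eta\ge0$. Every specialized stationary state satisfies*

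$$\tilde\delta<\ell.\tag{10}$$

*If $\lambda>\beta$ in that state, then also*

$$\eta\le\frac{2(\lambda+\ell)}{(\lambda-\beta)^2}.\tag{11}$$

*Proof.* Let $Av=av$ with $|v|=1$. The second equation in (5) gives

$$2a\,v^\top Cv=2\tilde\delta\,|R^\top v|^2+\eta\,v^\top\Gamma v.\tag{12}$$

Both $C$ and $\Gamma$ are positive semidefinite, so $a\le0$ forces $R^\top v=0$. The columns of $R$ therefore lie in the span of the eigenvectors of $A$ with positive eigenvalue.

Choose $m,m'$ with $d\ne0$. Then $d^\top Ad>0$. The first equation in (5) and (6) give

$$d^\top Ad+\tilde\delta|d|^2=\sum_iD_id_i^2\le\ell|d|^2 .$$

This proves (10). Since $A\succeq(\tilde\gamma-\beta)I$, it also shows that $\tilde\gamma<\ell+\beta$.

For (11) we may assume $\eta>0$. Let $v$ be a unit eigenvector for the largest eigenvalue $\theta$ of $H$. Then $\theta\ge\lambda-\beta>0$ and $a=\theta+\tilde\gamma$. Put $f=\sum_iv_ig'(h_i)$, so that $v^\top\Gamma v=\|ef\|^2$.

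We claim that $\|ef\|>0$. Otherwise, one of the analytic functions $e$ and $f$ vanishes identically.

- If $e\equiv0$, then (4) and (5) give $(\tilde\delta+\tilde\gamma)R=0$. This contradicts specialization.
- If $f\equiv0$, then $Gv=0$. Hence $-\langle e\,g''(h_i)\rangle=\theta$ for any $i$ with $v_i\ne0$. This gives $H_{ii}=G_{ii}+\theta>\theta$, which is impossible.

By (12), it follows that $v^\top Cv>0$. By (4), $\langle ef\,(v\cdot u)\rangle=-\theta\,v^\top Cv$. Cauchy–Schwarz then yields $v^\top\Gamma v\ge\theta^2\,v^\top Cv$. Inserting this into (12), we obtain

$$\eta\le\frac2\theta+\frac{2\tilde\gamma}{\theta^2}\le\frac2{\lambda-\beta}+\frac{2(\ell+\beta)}{(\lambda-\beta)^2},$$

which is (11). ∎

For sigmoidal units, the smallest network is already close to the best possible.

**Corollary 1.** *An Erf-SCM of any width has no specialized stationary state if $\tilde\delta\ge2/(9\pi)\approx0.0707$. For $K=M=2$, $\eta=0$ and a suitable $\tilde\gamma>0$, it has one at $\tilde\delta=0.0615$.*

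*Proof.* The first claim follows from Theorem 1 and Lemma 1. For the second, consider $\mathcal F$ on the box

$$0.378\le\rho\le0.383,\qquad 0.017\le c_0\le0.019,\qquad 0\le c\le1000\,r^2 .$$

Put $\Delta=2+3\rho^2+2c_0$. As $r\to0$, the coefficients converge uniformly to

$$\begin{aligned}
P_0&=\tfrac2\pi\Delta^{-1/2}&&\in[0.4044,\,0.4057],\\
2G_0&=\tfrac4\pi(1+4\rho^2+2c_0)^{-1/2}&&\in[0.9988,\,1.0049],\\
D&=P_0\,\rho/\Delta&&\in[0.0616,\,0.0631].
\end{aligned}$$

These values give $\mathcal F_1\in[0.3786,0.3827]$, $\mathcal F_2\in[0.0174,0.0181]$ and $0<\mathcal F_3/r^2\le615$. For small $r>0$, the box is therefore mapped into itself, and Brouwer's theorem provides a fixed point.

Stationarity of $Q_{11}$ gives $\langle e\,h_1g'(h_1)\rangle=\tilde\gamma Q_{11}$. Since $g''(x)=-xg'(x)$, Eq. (9) becomes

$$\tilde\gamma(1+Q_{11})=D-\tilde\delta-G_1 .$$

The right-hand side is positive for small $r$, because $G_1\to0$. ∎

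### 3.2 The critical drift for softplus and GELU

**Theorem 2.** *Let $g$ be the centred softplus or GELU, and fix $M\ge2$. Then $K\delta_K\le8\ell+O(K^{-1/2})$, and*

$$K\delta_K\longrightarrow8\ell\qquad\text{as }K\to\infty\text{ through multiples of }M .$$

*For GELU the limit is $6\sqrt2/\pi$. For softplus it is $2\langle g''(b)\rangle$, and the condition $\epsilon_g\le K$ can be dropped from the definition of $\delta_K$.*

*More precisely, fix $0<\tilde\delta<\ell$ and $0\le\eta_0<8$. For all large multiples $K$ of $M$, there is a stationary state with $\eta=\eta_0/K$ and some $\tilde\gamma>0$. Its error is bounded in $K$, and its specialization $S>0$ does not depend on $K$.*

In particular, the constant in (10) is optimal for these two activations.

*Proof.* **Upper bound.** By (3), $\langle g'(h_i)\rangle=\frac12$ in every state, so $\lambda=K/4$. If $\epsilon_g\le K$, then $\beta\le\|g''\|_\infty\sqrt{2K}$. Theorem 1 gives

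$$\delta=\eta\tilde\delta\le\frac{8\ell+O(K^{-1/2})}{K}.$$

For softplus, $g''$ is even and lies in $[0,\frac14]$. Hence, in every state,

$$\langle e\,g''(h_i)\rangle=\Big\langle\Big(\sum_m\phi(b_m)-\sum_k\phi(h_k)\Big)g''(h_i)\Big\rangle\le\frac M4\langle\phi(b)\rangle ,$$

and no condition on $\epsilon_g$ is needed.

**Lower bound.** Put $L_1=\ell/(\ell-\tilde\delta)$ and $r^2=\sigma/K$. The constants $\sigma\in(0,1]$ and $L_0$ will be chosen below. Consider $\mathcal F$ on the box

$$0\le K\rho\le2,\qquad 0\le K^2c_0\le L_0,\qquad 0\le c\le L_1r^2 .$$

All limits below are for $K\to\infty$ and hold uniformly on this box.

*Size of the coefficients.* We have $Q_{11}=M\rho^2+c_0+(1-1/M)(r^2+c)$, so

$$KQ_{11}\le(1+L_1)\sigma+o(1).\tag{13}$$

Therefore $P_0\to\frac14$, $G_0\to\frac14$ and $\|\bar g'-\frac12\|_4\to0$. By Lemma 1, $D\to\kappa(0,0)=\ell$.

The odd and even parts of the residual are

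$$e_{\rm odd}=\tfrac12\Big((1-K\rho)\sum_mb_m-n\sum_ju_j\Big),\qquad e_{\rm even}=\sum_m\phi(b_m)-n\sum_j\phi(h_j),$$

where $j$ runs over the groups. The odd part is Gaussian, with

$$\|e_{\rm odd}\|^2=\tfrac14\big(M(1-K\rho)^2+K^2c_0\big)\le\tfrac14(M+L_0).$$

By (3) and (13), $\|e_{\rm even}\|_4\le E$ for large $K$, with a constant $E$ independent of $L_0$ and $\sigma$. Thus $\|e\|_4$ is bounded, and

$$\Gamma_0=\tfrac14\|e\|^2+o(1),\qquad \Gamma_1=O(1/K).$$

*Existence of a fixed point.* These estimates give

$$K\mathcal F_1\to1,\qquad \frac{\mathcal F_3}{r^2}\to\frac{\tilde\delta}{\ell-\tilde\delta}<L_1,$$

$$0\le K^2\mathcal F_2=2\eta_0\Gamma_0+o(1)\le\frac{\eta_0}8\,(4E^2+M+L_0)+o(1).$$

Since $\eta_0<8$, we can choose $L_0$ with $\frac{\eta_0}8(4E^2+M+L_0)<L_0$. For large $K$, the map $\mathcal F$ then sends the box into itself and has a fixed point.

*Sign of the weight decay.* We have $nG_1\le n\|g''\|_\infty^2(r^2+c)=O(\sigma)$. Since $\|e\|$ is bounded and $\|g''(h_1)-g''(0)\|\to0$,

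$$\langle e\,g''(h_1)\rangle=g''(0)\big(M\langle\phi(b)\rangle-K\langle\phi(h_1)\rangle\big)+o(1)\ge-O(\sigma)-o(1).$$

The constants in $O(\sigma)$ depend only on $g$ and $L_1$. By (9), $\tilde\gamma\ge\ell-\tilde\delta-O(\sigma)-o(1)$. This is positive for a small fixed $\sigma$ and large $K$.

Lemma 2 now gives a stationary state with $S=nr^2=\sigma/M$ and bounded $\epsilon_g$. For $\eta_0>0$, its drift strength is $\delta=\eta_0\tilde\delta/K$. Letting $\eta_0\uparrow8$ and $\tilde\delta\uparrow\ell$ completes the proof. ∎

### 3.3 Non-stationary solutions and training schedules

A solution of (1) is not known to converge, and one could also vary $\eta$ and $\gamma$ during training. We now allow piecewise continuous schedules $0\le\eta(\alpha)\le\eta_{\max}$ and $\gamma(\alpha)\ge0$, and arbitrary initial states.

**Theorem 3.** *Let $M\ge2$ and $\delta>0$, and consider any solution on $[0,\infty)$.*

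*(i) For every smooth $g$ there is a constant $k$, depending on $g$ only, such that for all $K$*

$$\limsup_{\alpha\to\infty}\epsilon_g\ge\min\Big\{\epsilon_0,\ \frac{\delta^2}{2k^2\eta_{\max}^2}\Big\}.$$

*(ii) Let $g$ be the centred softplus or GELU. For every $E>0$ there is a constant $K_0(g,M,E)$ with the following property. If $\limsup\epsilon_g\le E$ and*

$$K\ge K_0\max\Big\{1,\frac{1+\eta_{\max}}\delta\Big\},$$

*then $S\to0$ exponentially for every pair $m\ne m'$. In particular, at the widths given by $E=\epsilon_0$, every solution has $\limsup\epsilon_g\ge\epsilon_0$.*

*(iii) For the Erf-SCM in the limit of small learning rates, $S\to0$ exponentially for every $K$ and every pair $m\neq m'$ whenever*

$$\tilde\delta>\frac2{9\pi}+\frac{2\sqrt M}{3\pi}.$$

*Proof.* **(i)** By (1) and integration by parts,

$$\frac12\frac{dS}{d\alpha}=\eta\langle e\,z\,\partial y\rangle-(\delta+\gamma)S=\eta\langle\partial e\,\partial y\rangle+\eta\langle e\,\partial^2y\rangle-(\delta+\gamma)S .$$

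Since $\partial^2y=\sum_id_i^2g''(h_i)$, we have $\langle e\,\partial^2y\rangle\le\|g''\|_\infty\|e\|S$. By Cauchy–Schwarz,

$$\langle\partial e\,\partial y\rangle=X-\|\partial e\|^2\le X(T-X)/T .$$

The right-hand side is negative unless $0\le X\le T$. In that range, (7) bounds it by $\|e\|\,\|\psi\|\,\ell S/T$. With $k=\|g''\|_\infty+\ell\|\psi\|/T$, we obtain

$$\frac12\frac{dS}{d\alpha}\le\big(k\eta\|e\|-\delta-\gamma\big)S.\tag{14}$$

If $\limsup\|e\|<\delta/(k\eta_{\max})$, then $S\to0$ and (8) applies. This proves (i).

**(ii)** Choose $\alpha_0$ such that $\epsilon_g\le2E$ for $\alpha\ge\alpha_0$. In this part, the constants in $O(\cdot)$ depend only on $g$, $M$ and $E$.

The odd part of $y$ is $\frac12\sum_ih_i$, and its mean is $\sum_i\langle\phi(h_i)\rangle$. Both are controlled by $\|y\|=O(1)$. For a centred Gaussian $h$ of variance $q$, (3) shows that $\|\phi(h)\|_4$ and $\langle\phi(h)\rangle$ are both comparable to $\min(q,\sqrt q)$. Therefore

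$$\Big\|\sum_ih_i\Big\|_4+\Big\|\sum_i\phi(h_i)\Big\|_4=O(1),\qquad \|e\|_4=O(1).$$

Moreover, $|\phi'(x)-\phi''(0)x|$ is at most a constant times $\phi(x)$. It follows that $\|\bar g'-\frac12\|_4=O(1/K)$. With $Z=\|e\,\bar g'\|$, Hölder's inequality gives

$$\|e\|\le2Z+O(1/K).\tag{15}$$

Let $\bar u=\frac1K\sum_iu_i$ and $\bar c=\|\bar u\|^2$. Then $\bar c\le\|\frac1K\sum_ih_i\|^2=O(K^{-2})$. Averaging (2) over $i$ and $k$ yields

$$\frac{d\bar c}{d\alpha}\ge-2\eta Z\sqrt{\bar c}+\eta^2Z^2-2\gamma\bar c\ \ge\ \tfrac12\eta^2Z^2-2(1+\gamma)\bar c .$$

Write $[\,\cdot\,]$ for the time average over $[\alpha_0,\alpha]$. Since $\bar c$ is bounded, as $\alpha\to\infty$ we get

$$[\eta Z]^2\le[\eta^2Z^2]\le O(K^{-2})(1+[\gamma])+o(1).$$

Together with (15), this gives a constant $k_1(g,M,E)$ such that

$$k\,[\eta\|e\|]\le\frac{k_1}K\big(1+\eta_{\max}+[\gamma]\big)+o(1).$$

For $K_0=2k_1$, the right-hand side is at most $\delta/2+[\gamma]+o(1)$. Integrating (14) proves exponential decay. The last claim follows from (8).

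**(iii)** By (4) and (6),

$$\frac12\frac{dS}{d\tilde\alpha}=\sum_iD_id_i^2-d^\top Ad-\tilde\delta S\le(\ell+\beta-\tilde\delta)S.\tag{16}$$

For Erf,

$$\|g''(h_i)\|^2=\frac2\pi\,\frac{Q_{ii}}{(1+2Q_{ii})^{3/2}}\le\frac2{3\sqrt3\,\pi}.$$

It remains to bound the time average of $\|e\|^2$ independently of $K$. Let $\nabla$ be the gradient with respect to the input. Integration by parts and $g''(x)=-xg'(x)$ give

$$\langle\nabla e\cdot\nabla y\rangle=\sum_i(1+Q_{ii})\langle e\,h_ig'(h_i)\rangle .$$

Since $\langle e\rangle=0$, the Gaussian Poincaré inequality gives $\|e\|\le\|\nabla e\|$. Hence

$$\frac d{d\tilde\alpha}\sum_i\frac{(1+Q_{ii})^2}2\le2\langle\nabla e\cdot\nabla y\rangle\le\|\nabla\tau\|^2-\|\nabla e\|^2\le\frac{2M}{\sqrt3\,\pi}-\|e\|^2 .$$

The differentiated quantity is non-negative. Averaging over $[0,\tilde\alpha]$ therefore gives $[\|e\|^2]\le\frac{2M}{\sqrt3\pi}+o(1)$. By Cauchy–Schwarz, $[\beta]\le\frac{2\sqrt M}{3\pi}+o(1)$. Integrating (16) finishes the proof. ∎

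### 3.4 ReLU networks

**Theorem 4.** *Let $g$ be ReLU and $M\ge2$. There are positive constants $\eta_0$, $\delta_0$ and $k_0$, depending on $M$ only, with the following property. For all $K=nM$ and $0<\delta\le\delta_0$, the dynamics with $\eta=\eta_0/n$ and $\gamma=0$ has a specialized stationary state with $\epsilon_g\le k_0\delta\le1$. In particular, $\delta_K\ge\delta_0$.*

*Proof.* Take a student with $K=M$ and replace each unit $w_m$ by $n$ copies of $w_m/n$. By homogeneity, $y$ and the values $g'(h_i)$ are unchanged. By (1), a stationary state at learning rate $\eta_0$ becomes one at rate $\eta_0/n$. It therefore suffices to treat $K=M$.

Let

$$V=\sum_m\|h_m-b_m\|^2=\operatorname{tr}C+\|R-I\|_F^2 .$$

By (1),

$$\frac{dV}{d\alpha}=2\eta_0\Big\langle e\sum_mg'(h_m)(h_m-b_m)\Big\rangle+\eta_0^2\operatorname{tr}\Gamma+2\delta\operatorname{tr}R .$$

Put $\Xi=\sum_mg'(b_m)(h_m-b_m)$. Both $-e$ and $\sum_mg'(h_m)(h_m-b_m)$ differ from $\Xi$ by at most

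$$\sum_m|h_m-b_m|\,\mathbf 1\{h_mb_m\le0\}.$$

The probabilities of these events vanish uniformly as $V\to0$. By Hölder's inequality, this sum has norm $o(\sqrt V)$.

On the orthant where $b_m$ is the only positive teacher field, $\Xi=h_m-b_m$. Use an orthonormal basis that extends the teacher vectors. Conditioned on that orthant, the input coordinates are independent and have variance at least $1-2/\pi$. Summing over the $M$ disjoint orthants gives

$$\|\Xi\|^2\ge\nu V,\qquad \nu=2^{-M}(1-2/\pi).$$

Furthermore, $\|e\|^2\le MV$ and $\operatorname{tr}\Gamma\le M^2V$, and $\operatorname{tr}R\le2M$ for $V\le1$. Choose $\eta_0=\nu/(2M^2)$. Then there is $V_0\in(0,\frac12)$ such that

$$\frac{dV}{d\alpha}\le-\tfrac12\eta_0\nu V+4M\delta\qquad\text{for }V\le V_0 .$$

Let $V_\delta=16M\delta/(\eta_0\nu)$, and take $\delta$ so small that $V_\delta\le V_0$. The set

$$\Omega=\{(R,C):\ C\succeq0,\ V\le V_\delta\}$$

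is compact and convex with non-empty interior, and the vector field $F$ of the dynamics is continuous on it. The field lies in the tangent cone of $\Omega$ at every point. Indeed, $dV/d\alpha<0$ where $V=V_\delta$, and (2) gives $v^\top(dC/d\alpha)v\ge0$ for $v\in\ker C$.

By Brouwer's theorem, the map $\omega\mapsto\operatorname{proj}_\Omega(\omega+F(\omega))$ has a fixed point. There, $F$ lies in both the normal cone and the tangent cone, so $F=0$.

This stationary state has $R_{11}-R_{12}\ge1-\sqrt{2V}>0$ and $\epsilon_g\le MV_\delta/2=:k_0\delta$. Decreasing $\delta_0$ if necessary ensures $k_0\delta_0\le1$. ∎

### 3.5 Discussion: smooth units vs. ReLU

The $1/K$ law is the product of two rates. By (6), the teacher drives the specialization of each unit separately, at a rate of at most $\eta\ell$. By (12), the remaining terms can only damp specialization in a stationary state. Adding units therefore does not raise the maximal rate of specialization.

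The linear parts of the units, however, do add up. They create an eigenvalue of at least about $K/4$, which limits the learning rate to about $8/K$. Theorem 2 shows that the two limits can be approached together.

For ReLU, the formal analogue of $\kappa$ is $1/(2\pi\sqrt{q-x^2})$, which is unbounded as $q\to0$. A small ReLU unit has the same shape as a large one and turns faster, which compensates for the smaller learning rate. A small smooth unit is almost linear and gains no such speed. As far as width is concerned, the behaviour of ReLU does not extend to its smooth counterparts.

For Erf, $\lambda=\frac2\pi\sum_i(1+Q_{ii})^{-1}$. At fixed $\delta$ and bounded error, Theorem 1 bounds this sum independently of $K$. Specialized stationary states with bounded error and uniformly bounded weight norms therefore require $\delta=O(1/K)$. A wide Erf student can avoid this only by driving most of its units into saturation.

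## 4 Summary and Outlook

**Smooth networks under drift.** In the order parameter dynamics, specialized stationary states require $\delta<\ell\eta$, whatever the width and the weight decay. For GELU and the centred softplus, the critical drift $\delta_K$ is asymptotically $8\ell/K$ along multiples of $M$. Solutions with bounded error and bounded learning rate schedules cannot improve its order.

**ReLU networks under drift.** Copies of a matching student give specialized stationary states up to a drift strength that is independent of the number of copies.

**Outlook.** Our lower bounds establish existence. We have not shown that the constructed states are stable or that training reaches them from a random initialization. For Erf, the best constant in (10) lies between $0.0615$ and $2/(9\pi)$, and it is open whether saturated units can keep $\delta_K$ bounded away from zero. The $1/K$ law is proved for the unit output weights of the SCM. Rescaled or trained output layers change the balance of the two rates and require a separate analysis.
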